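\documentclass[reprint,nofootinbib,amsmath,amssymb,aps,pra,floatfix]{revtex4-1}
\usepackage{amsthm,mathrsfs,bbm}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ntr}{tr}
\DeclareMathOperator{\Op}{Op}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\Cone}{\mathscr{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ran}{\rangle}
\newcommand{\lan}{\langle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Mana and bound magic: Operational interpretation of\\
Wigner-positive channels in odd prime dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The logarithm of an $\ell_1$ norm bounds the distillable resource in the theories of coherence, entanglement and magic. For magic this is the mana, and the bound holds for an axiomatic class of channels, those whose Choi state has a non-negative Wigner function. We show that for qudits of odd prime dimension this class is operational. Every such channel, mixed with arbitrarily little white noise, is implemented exactly and deterministically by a stabilizer protocol which consumes one, possibly very large, Wigner-positive state. The same holds for processes with several time steps. Thus, if Wigner-positive states are free in unlimited supply, stabilizer protocols achieve all conversion rates of the axiomatic theory. With this supply the mana bound is the best possible at every value of the mana, and a family of mixed states is reversibly interconvertible. A state of zero mana can also increase the bias in state discrimination by an exponential factor.
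\end{abstract}

\maketitle

\section{Introduction}

A quantum device restricted to some set of easy operations can do more when it is handed a state that it could not have prepared. Superpositions, entangled states and the magic states of fault-tolerant computation \cite{BK} are resources in this sense. In all three cases one of the simplest monotones is a sum of absolute values: of the matrix entries for coherence \cite{BCP}, of the eigenvalues of the partial transpose for entanglement \cite{VW}, and of the Wigner function for magic \cite{VMGE}. These quantities are easy to compute, but their definitions say nothing about what can be done with the state.

Rana, Parashar, Winter and Lewenstein \cite{RPWL} took up this problem for $C_{\ell_1}(\rho)=\sum_{i\ne j}|\rho_{ij}|$. They interpreted $\log_2(1+C_{\ell_1})$ as an upper bound on distillable coherence, and studied the conjecture \cite{RPL} that the logarithm can be replaced by the linear function $C_{\ell_1}$. Their work suggests two questions about any monotone of this type. Which physical operations does it describe, and can the logarithmic bound be improved for those operations? Here we answer both for the $\ell_1$ norm in phase space.

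Fix an odd prime $p$ and put $\zeta=e^{2\pi i/p}$. A \emph{register} consists of finitely many qudits of dimension $p$. For $n$ qudits it has dimension $d=p^n$, basis $|y\ran$ with $y\in\mathbb F_p^n$, and maximally mixed state $\pi$. For $u=(q,k)\in\mathbb F_p^{2n}$, the phase-point operator, the \emph{symbol} of an operator $H$, and the operator with symbol $f$ are \cite{Gross}
\begin{align}
A_u|y\ran&:=\zeta^{2k\cdot(q-y)}|2q-y\ran,\nonumber\\
w_H(u)&:=\Tr(A_uH),\qquad \Op f:=\frac1d\sum_uf(u)A_u .
\end{align}
The $A_u$ are Hermitian unitaries of unit trace, and $\Tr A_uA_v=d\,\delta_{u,v}$. Symbols multiply under tensor products, and
\begin{equation}\label{Eq:Parseval}
w_{\id}=1,\quad |w_H|\le\norm H_1,\quad
\ntr(H^\dagger K)=\EE_u\,\overline{w_H}\,w_K,
\end{equation}
where $\ntr=\Tr/d$ and $\EE_u$ is the uniform average. The Wigner function of a state is $W_\rho=w_\rho/d$, and its \emph{mana} is
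\begin{equation}
M(\rho):=\log_2\norm{W_\rho}_1,\qquad \norm{W_\rho}_1=\sum_u|W_\rho(u)|.
\end{equation}
This norm is a close relative of $C_{\ell_1}$. If a real density matrix is encoded in qutrits by sending its $i$th basis vector to the string with a single $1$ in place $i$, then $\norm{W}_1=1+\frac23C_{\ell_1}$.

Let $\Cone$ be the cone of operators with $H\ge0$ and $w_H\ge0$. A state in $\Cone$ is \emph{Wigner-positive}, and \emph{strictly} so if $H>0$ and $w_H>0$. We use the same words for a channel if they apply to its Choi state. Wigner-positive channels are the completely positive-Wigner-preserving channels of Wang, Wilde and Su \cite{WWS19}. They preserve $\Cone$, also when acting on part of a system, and they cannot increase the mana.

The operations actually available are the \emph{stabilizer protocols}. These are finite sequences of preparations of $|0\ran$, Clifford unitaries, computational basis measurements and discarding, with classical randomness and classical control. They are Wigner-positive \cite{VMGE,WWS19}. Some Wigner-positive states are not mixtures of stabilizer states, although no pure magic state can be distilled from them \cite{VFGE}; these are the bound magic states considered here. We call
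\begin{equation}
\xi\longmapsto\mathcal P(\xi\otimes\omega)
\end{equation}
an \emph{assisted protocol} if $\mathcal P$ is a stabilizer protocol and $\omega$ is a Wigner-positive state of any size.

Wigner-positive channels and measurements are widely used as a tractable relaxation of stabilizer protocols \cite{WWS19,WWS20,ZLZW,WL,Li}. An impossibility proof for the relaxation applies to real protocols, but a construction within it need not correspond to one. Even the smaller axiomatic class of completely stabilizer-preserving channels is strictly larger than the class of stabilizer protocols \cite{HHG}. Magic states that are useless on their own are known to activate others in some circumstances \cite{Campbell}. However, the only general implementation we know of is teleportation through the Choi state \cite{CDKL}, which succeeds with probability $1/d^2$ for input dimension $d$ and so does not preserve optimal rates or success probabilities. The corresponding comparison for operations preserving the positive partial transpose was raised in Ref.~\cite{Streltsov}.

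Our main result, Theorem~\ref{Thm:channels}, is that the Wigner-positive channels are exactly the limits of assisted protocols. We proceed in stages, from qubits with two available measurements, to adaptive measurements, and then to arbitrary channels. The consequences for the mana follow after that.

\section{Qubits hidden in qudits}

A member of $\Cone$ must be positive in two different ways, as an operator and as a function. Our plan is to meet the two requirements separately and add the solutions. This needs operators which are large in one description and negligible in the other.

They come from two reflections. On a register of $n\ge2$ qudits let $|+\ran=d^{-1/2}\sum_y|y\ran$ and
\begin{equation}
Z=\id-2|0\ran\lan0|,\qquad X=\id-2|+\ran\lan+|.
\end{equation}
A stabilizer protocol measures $Z$ by reading all the qudits and reporting $-1$ iff all outcomes vanish. It measures $X$ in the same way after Fourier gates. Both symbols take only the values $\pm1$.

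We may multiply these observables as operators or as functions. For a reduced word $g$ of length $|g|$ in the infinite dihedral group $\lan x,z\,|\,x^2=z^2=1\ran$, let $U_g$ be the corresponding product of $X$ and $Z$. Put
\begin{equation}
R_g:=\Op|w_{U_g}|,\qquad N:=\Op(w_Xw_Z).
\end{equation}
Note that $R_g=\id$ when $|g|\le1$.

\begin{proposition}\label{Prop:reflections}
Let $L\ge2$, $n\ge2$ and $\sqrt d\ge16L^2$. Then $R_g\in\Cone$ and $\ntr R_g<1$ whenever $2\le|g|\le L$. Also, the operator absolute value $|N|$ lies in $\Cone$, and $\ntr|N|=1-12/d^2$.
\end{proposition}

The proof is given in Appendix~\ref{App:reflections}. The deficits in these traces are tiny, but tensor powers amplify them. Amplification by parities is familiar from data hiding \cite{TDL}, and hiding was used in Ref.~\cite{HHHO} to enforce positivity of a partial transpose.

We now use the two reflections in place of the Pauli matrices $\sigma_x,\sigma_z$. Let $\Omega$ be a state of a register $S$ and $m$ qubits $Q$. For $G\in\{\id,\sigma_x,\sigma_z\}^{\otimes m}$ write $\Omega_G=\Tr_Q(\Omega G)$. For $a,b\in\{\pm1\}^m$, let $G(a,b)$ be the monomial obtained by replacing $\sigma_x$ and $\sigma_z$ on qubit $j$ with $a_j$ and $b_j$.

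\begin{proposition}\label{Prop:qubits}
Suppose that a function $\mu\ge0$ satisfies
\begin{equation}\label{Eq:model}
w_{\Omega_G}(u)=\sum_{a,b}\mu(u,a,b)\,G(a,b)
\end{equation}
for all $u$ and all such $G$. Then for every $\epsilon>0$ there is a Wigner-positive state $\omega$ of $S$ and registers $T=T_1\cdots T_m$ such that
\begin{equation}
\norm{\Tr_T(\omega\hat G)-\Omega_G}_1\le\epsilon\quad\text{for all }G.
\end{equation}
Here $\hat G$ is obtained from $G$ by replacing $\sigma_x,\sigma_z$ on qubit $j$ with $\pm1$-valued observables $\hat X,\hat Z$ on $T_j$, each of which can be measured by a stabilizer protocol on $T_j$.
\end{proposition}

\noindent Proof: Choose $\ell\ge1$ so that $\eta=2\ell/(2\ell+1)$ satisfies $1-\eta^m<\epsilon/2$, and choose $d$ as in Proposition~\ref{Prop:reflections} with $L=2\ell$. Each $T_j$ consists of $r$ copies of that register and has dimension $D=d^r$. A hat on $X,Z,N,U_g,R_g$ denotes the $r$th tensor power. Only $r$ varies below. Put
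\begin{equation}
\omega_0=D^{-m}\sum_G\eta^{|G|}\,\Omega_G\otimes\hat G,
\end{equation}
where $|G|$ counts the factors different from $\id$. We complete $\omega_0$ in two ways.

First we make it positive as an operator. Let $\lambda$ be the representation $x\mapsto\sigma_x$, $z\mapsto\sigma_z$, and let $F=\sum_{|h|\le\ell}\lambda(h)\otimes\hat U_h$. Then
\[
0\le\frac{FF^\dagger}{2\ell+1}=\sum_{|g|\le L}\varphi(g)\,\lambda(g)\otimes\hat U_g .
\]
The coefficients are those of a Fej\'er kernel: $(2\ell+1)\varphi(g)$ counts the pairs $|h|,|h'|\le\ell$ with $h=gh'$. In particular $\varphi(1)=1$ and $\varphi(x)=\varphi(z)=\eta$. By Choi's criterion the map
\[
\mathcal E(\xi)=\frac1D\sum_{|g|\le L}\varphi(g)\Tr[\xi\lambda(g)^{\mathsf T}]\,\hat U_g
\]
is completely positive, so $\omega_1:=(\mathrm{id}_S\otimes\mathcal E^{\otimes m})(\Omega)\ge0$.

The difference $\omega_1-\omega_0$ is a sum of terms $D^{-m}H\otimes\hat U_{g_1}\otimes\cdots\otimes\hat U_{g_m}$ with some $|g_j|\ge2$. Neither the list of terms nor the operators $H$ depend on $r$. Replace each term by $D^{-m}\norm H_1\id_S\otimes\hat R_{g_1}\otimes\cdots\otimes\hat R_{g_m}$, and call the sum $\Theta_1$. Proposition~\ref{Prop:reflections} gives
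\begin{equation}\label{Eq:Theta1}
\Theta_1\in\Cone,\quad |w_{\omega_1-\omega_0}|\le w_{\Theta_1},\quad \Tr\Theta_1\xrightarrow{r\to\infty}0 .
\end{equation}

Next we make $\omega_0$ positive as a function. Let $\omega_2$ have the non-negative symbol
\[
D^{-m}\sum_{a,b}\mu(u,a,b)\prod_{j}[1+\eta a_jw_{\hat X}(u_j)][1+\eta b_jw_{\hat Z}(u_j)].
\]
By Eq.~\eqref{Eq:model}, the terms containing no product $a_jb_j$ add up to $\omega_0$. Hence $\omega_2-\omega_0$ is a sum of terms $D^{-m}H\otimes O_1\otimes\cdots\otimes O_m$ with $O_j\in\{\id,\hat X,\hat Z,\hat N\}$ and some $O_j=\hat N$. Each $H$ is Hermitian and independent of $r$. Replace each term by $D^{-m}\norm H_\infty\id_S\otimes|O_1|\otimes\cdots\otimes|O_m|$, and call the sum $\Theta_2$. Then
\begin{equation}\label{Eq:Theta2}
\Theta_2\in\Cone,\quad \pm(\omega_2-\omega_0)\le\Theta_2,\quad \Tr\Theta_2\xrightarrow{r\to\infty}0 .
\end{equation}

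Now consider
\begin{align}
\tilde\omega&:=\omega_1+(\omega_2-\omega_0+\Theta_2)+\Theta_1\nonumber\\
&\phantom{:}=\omega_2+(\omega_1-\omega_0+\Theta_1)+\Theta_2 .
\end{align}
The first line is a sum of positive operators, and the second is a sum of operators with non-negative symbols. Thus $\tilde\omega\in\Cone$.

It remains to evaluate $\Tr_T(\tilde\omega\hat G)$ as $r\to\infty$. The operators $\Theta_1$, $\Theta_2$ and $\omega_2-\omega_0$ vanish in trace norm. The contribution of $\omega_1-\omega_0$ vanishes by Eqs.~\eqref{Eq:Parseval} and \eqref{Eq:Theta1}, because $|w_{\hat G}|=1$. Since $\ntr X=\ntr Z=1-2/d$ and $\ntr XZ=(1-2/d)^2$, we have $\ntr\hat G\hat G'\to\delta_{G,G'}$. Therefore $\Tr_T(\tilde\omega\hat G)\to\eta^{|G|}\Omega_G$, and in particular $\Tr\tilde\omega\to1$. As $\norm{\Omega_G}_1\le1$, the state $\omega=\tilde\omega/\Tr\tilde\omega$ works for large $r$.\qed

\section{Adaptive measurements}

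Condition \eqref{Eq:model} is a hidden variable model, and a general state does not have one. We can obtain it by arranging that two measurements which never occur in the same run have a product containing $\sigma_y$, about which Eq.~\eqref{Eq:model} says nothing. This is in the spirit of a one-time memory \cite{Liu}, from which only one of the stored messages can be read.

Consider a finite rooted forest. A \emph{branch} is a path from a root to a leaf. Let each node $v$ carry a Hermitian Pauli string $P_v$ on a system $Q$ of qubits, and suppose that the strings on any one branch commute. For a state $\Xi$ of $SQ$, a branch $\gamma$ and signs $y\in\{\pm1\}^\gamma$, put
\begin{equation}\label{Eq:branch}
\sigma(y|\gamma)=\Tr_Q\Big[\Xi\prod_{v\in\gamma}\frac{\id+y_vP_v}2\Big].
\end{equation}

\begin{proposition}\label{Prop:forest}
Suppose that all the operators $\sigma(y|\gamma)$ lie in $\Cone$, and let $\epsilon>0$. There are a Wigner-positive state $\omega$ of $S$ and a register $T$, and $\pm1$-valued observables $\hat G_v$ on $T$, such that for all $\gamma$ and $y$
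\begin{equation}\label{Eq:forest}
\Big\lVert\Tr_T\Big[\omega\prod_{v\in\gamma}\frac{\id+y_v\hat G_v}2\Big]-\sigma(y|\gamma)\Big\rVert_1\le\epsilon .
\end{equation}
Each $\hat G_v$ is measured by a stabilizer protocol, and different nodes of one branch use disjoint sets of qudits.
\end{proposition}

The proof is in Appendix~\ref{App:forest}. Since adaptive Pauli measurements on suitable qubit states are universal \cite{BK,BSS}, this allows any computation to be carried out on the hidden qubits. The hypothesis, however, concerns all signs on all branches, including those which the computation would never combine. We satisfy it by encrypting the input with a random unitary.

\begin{proposition}\label{Prop:steering}
Let $\sigma_{i|c}\in\Cone$ be finitely many operators on a register $S$, such that $\sum_i\sigma_{i|c}$ is a state independent of $c$. For every $\epsilon>0$ there are a Wigner-positive state $\omega$ of $S$ and a register $T$, and for each $c$ a stabilizer protocol on $T$ with effects $\{E_{i|c}\}_i$, such that
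\begin{equation}
\norm{\Tr_T(\omega E_{i|c})-\sigma_{i|c}}_1\le\epsilon\quad\text{for all }i,c.
\end{equation}
\end{proposition}

\noindent Proof: Every decomposition of a state into positive operators is obtained by a measurement on its purification \cite{HJW}. After dilating these measurements, we have a system $R$ of qubits, a pure state $\psi$ of $SR$, and projective measurements $\{\Pi_{i|c}\}_i$ on $R$ with $\Tr_R(\psi\Pi_{i|c})=\sigma_{i|c}$.

Partition the compact set of projective measurements on $R$ with these outcome labels into finitely many Borel cells of diameter at most $\delta$, measured by the operator norm of each effect. Label the cells with bit strings of a common length. For a unitary $U$ on $R$, let $h_c(U)$ be the label of the cell containing $\{U\Pi_{i|c}U^\dagger\}_i$.

For each label choose a qubit circuit of Clifford and $\pi/8$ gates, ending in computational basis measurements, whose effects are within $\delta$ of a member of the cell. Unused labels get any circuit. Implement each $\pi/8$ gate by magic state injection \cite{BK}. The circuits then consist of adaptive Clifford gates and $\sigma_z$ measurements, and a measured qubit is never touched again. Let $\alpha$ be the state of all the ancillas they need, and define
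\[
\Xi=\int dU\;U\psi U^\dagger\otimes\alpha\otimes\bigotimes_c|h_c(U)\ran\lan h_c(U)|,
\]
with $dU$ the Haar measure.

Procedure $c$ reads the $c$th label bit by bit and runs the corresponding circuit. On outcome $i$ it leaves on $S$ an operator within $2\delta$ of $\sigma_{i|c}$. The decision trees of these procedures form a forest. At a node $v$ put $P_v=C_v^\dagger\sigma_zC_v$, where $\sigma_z$ acts on the measured qubit and $C_v$ is the product of the preceding gates. These strings commute along a branch, and the effect of a complete run is a product as in Eq.~\eqref{Eq:branch}.

Take any branch of tree $c$ and any signs. The strings on the branch are the bits of the $c$th label, followed by operators on $R$ and the ancillas. Hence, for some label $h$ and some $E\ge0$ on $R$,
\[
\sigma(y|\gamma)=\int_{h_c(U)=h}dU\;\Tr_R(E\,U\psi U^\dagger).
\]
The measure and the domain are invariant under $U\mapsto UV$ for every unitary $V$ commuting with all the projectors $\{\Pi_{i|c}\}_i$. Averaging over $V$ replaces $\psi$ by $\sum_i\sigma_{i|c}\otimes\Pi_{i|c}/\Tr\Pi_{i|c}$, with zero projectors omitted. So $\sigma(y|\gamma)$ is a non-negative combination of the $\sigma_{i|c}$, and lies in $\Cone$.

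Apply Proposition~\ref{Prop:forest} with accuracy $\delta$ divided by the total number of possible runs. The stabilizer protocol for $c$ follows the decision tree of procedure $c$, measuring $\hat G_v$ in place of $P_v$. Its error is at most $3\delta$, and we take $\delta=\epsilon/3$.\qed

\section{Arbitrary channels}

A Wigner-positive pure state is a stabilizer state \cite{Gross}. A bound magic state therefore has no Wigner-positive purification. Nevertheless the main property of a purification, that every extension can be produced from it by acting on the purifying system, survives for finite families.

\begin{theorem}\label{Thm:extensions}
Let $\rho^1,\dots,\rho^K$ be strictly Wigner-positive states of registers $SB$ with the same marginal on $S$. There are a Wigner-positive state $\omega$ of $S$ and a register $T$, and stabilizer protocols $\mathcal P_c$ from $T$ to $B$, such that
\begin{equation}\label{Eq:extensions}
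(\mathrm{id}_S\otimes\mathcal P_c)(\omega)=\rho^c,\qquad c=1,\dots,K.
\end{equation}
\end{theorem}

To pass from classical outcomes to a quantum output, we place the output among many maximally mixed registers and let the measurement reveal its position. This idea comes from port-based teleportation \cite{IH} and the convex-split lemma \cite{ADJ}. The details are in Appendix~\ref{App:extensions}.

\begin{theorem}\label{Thm:channels}
Let $A,B$ be registers of qudits of odd prime dimension, and $0<\epsilon\le1$. There is a Wigner-positive state $\omega$, depending only on $A$, $B$ and $\epsilon$, with the following property. For every Wigner-positive channel $\Lambda$ from $A$ to $B$, some stabilizer protocol $\mathcal P$ satisfies
\begin{equation}\label{Eq:main}
\mathcal P(\xi\otimes\omega)=(1-\epsilon)\Lambda(\xi)+\epsilon\Tr(\xi)\,\pi_B
\end{equation}
for all $\xi$. Consequently, a channel is Wigner-positive iff it is a limit of assisted protocols.
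\end{theorem}

\noindent Proof: First let $\Lambda$ be strictly Wigner-positive, with Choi state $J$ on $\hat AB$. Let $D_c$ run over the $d_A^2$ Weyl operators on $\hat A$. Conjugation by $D_c$ translates the symbol, so all the states $J^c=D_cJD_c^\dagger$ are strictly Wigner-positive. They have the same marginal $\pi$ on $\hat A$. Theorem~\ref{Thm:extensions} gives a state $\omega$ of $\hat AT$ and protocols $\mathcal P_c$.

Measure $A\hat A$ in the Bell basis $|\Phi_c\ran=(\id\otimes D_c)|\Phi\ran$, where $|\Phi\ran=d_A^{-1/2}\sum_y|yy\ran$, and on outcome $c$ apply $\mathcal P_c$ to $T$. This is a stabilizer protocol. Its two steps act on different systems, so its output is
\[
\sum_c\lan\Phi_c|\,\xi\otimes J^c\,|\Phi_c\ran
=d_A^2\,\lan\Phi|\,\xi\otimes J\,|\Phi\ran=\Lambda(\xi).
\]

The strictly Wigner-positive channels are an open subset of the affine space of maps preserving trace and Hermiticity. The channels on the right of Eq.~\eqref{Eq:main} form a compact subset of it, which is therefore covered by finitely many simplices with strictly Wigner-positive vertices. Take $\omega$ to be the tensor product of the states obtained for all the vertices, and let the protocol choose a vertex with the appropriate probabilities.

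Conversely, assisted protocols are Wigner-positive, and Wigner-positive channels form a closed set.\qed

The argument extends to a \emph{$k$-step process}, a device with memory which receives $A_1$, returns $B_1$, receives $A_2$, and so on. Such a process is determined by its Choi state. A state $J$ on $\hat A_1B_1\cdots\hat A_kB_k$ arises in this way iff $\Tr_{B_k}J=J'\otimes\pi_{\hat A_k}$, where $J'$ is the Choi state of a $(k-1)$-step process, and $J'=1$ if $k=1$ \cite{CDP}. Wigner positivity of $J$ is a condition on the process as a whole, and does not by itself provide Wigner-positive steps.

\begin{theorem}\label{Thm:processes}
Every $k$-step process with a strictly Wigner-positive Choi state is realized exactly by $k$ stabilizer protocols sharing a memory whose initial state is Wigner-positive. The limits of such realizations are precisely the processes with a Wigner-positive Choi state.
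\end{theorem}

The proof is an induction on $k$, given in Appendix~\ref{App:processes}.

\section{Mana: a logarithmic bound which cannot be improved}

We return to the second question of the introduction. Let $R(\rho\to\psi)$ be the supremum of the rates $r$ at which assisted protocols convert $\rho^{\otimes n}$ into $\psi^{\otimes\lfloor rn\rfloor}$ with trace distance tending to zero. The assisting state may depend on $n$, and its size is not counted. By Theorem~\ref{Thm:channels}, for all $\rho$ and $\psi$ this is also the conversion rate under Wigner-positive channels.

On a register of dimension $d$, consider the normalized projector onto the odd functions,
\begin{equation}
\mathbb S_d=\frac{\id-A_0}{d-1},\qquad \norm{W_{\mathbb S_d}}_1=1+\frac2d .
\end{equation}
For $d=3$ this is the pure Strange state $(|1\ran-|2\ran)/\sqrt2$ \cite{VMGE}. For $d>3$ it is mixed.

\begin{theorem}\label{Thm:mana}
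If $\rho$ and $\psi$ are nonempty finite tensor products of states $\mathbb S_d$, with each $d$ a power of $p$, then the assisted rate is
\begin{equation}\label{Eq:reversible}
R(\rho\to\psi)=\frac{M(\rho)}{M(\psi)} .
\end{equation}
For every real $t\ge1$, the supremum over states of all registers satisfies
\begin{equation}\label{Eq:best}
\sup_{\rho:\ \norm{W_\rho}_1=t}R(\rho\to\mathbb S_p)=\frac{\log_2t}{\log_2(1+2/p)} .
\end{equation}
\end{theorem}

The calculation below follows that for the antisymmetric state in entanglement theory \cite{Rains,APE}. The converse for the Strange state is known \cite{WWS20}, and Wigner-positive measure-and-prepare channels of this kind are used in Ref.~\cite{Li}. What Theorem~\ref{Thm:channels} adds is their implementation.

\noindent Proof: The operator $Q_d=(d\id-2A_0)/(d+2)$ satisfies $0\le Q_d\le\id$ and $\Tr Q_d\mathbb S_d=1$. Since $w_{A_0}(u)=d\,\delta_{u,0}$,
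\[
|w_{Q_d}|=\frac d{d+2},\qquad
\Op|w_{\mathbb S_d}|=\frac{\id+(1-2/d)A_0}{d-1}\ge0 .
\]
For a tensor product $\psi$ of such states, let $Q_\psi$ be the corresponding product of tests. Write $t_\psi=\norm{W_\psi}_1$, so that $|w_{Q_\psi}|=1/t_\psi$.

Let $\rho$ be any state, with $t_\rho=\norm{W_\rho}_1$. If a Wigner-positive channel maps $\rho^{\otimes n}$ to a state $\xi$ within trace distance $\delta$ of $\psi^{\otimes m}$, then
\[
1-\delta\le\Tr(Q_\psi^{\otimes m}\xi)\le t_\psi^{-m}\norm{W_\xi}_1\le t_\psi^{-m}t_\rho^n .
\]
This gives the upper bounds in both equations.

Now let $\rho$ also be a product of states $\mathbb S_d$, and suppose $t_\rho^n\ge1+t_\psi^m$. Put $Q=Q_\rho^{\otimes n}$, let $\tau=t_\psi^{-m}\Op|w_{\psi^{\otimes m}}|$, which is a state, and define
\[
\Lambda(\xi)=\Tr(Q\xi)\,\psi^{\otimes m}+\Tr[(\id-Q)\xi]\,\tau .
\]
Transposition permutes the $A_u$. Up to a positive factor, the symbol of the Choi state therefore takes values $\beta w+(1-\beta)|w|\,t_\psi^{-m}$, with $w$ real and $|\beta|=t_\rho^{-n}\le1/(1+t_\psi^m)$. These are non-negative. Since $\Lambda(\rho^{\otimes n})=\psi^{\otimes m}$, Theorem~\ref{Thm:channels} proves Eq.~\eqref{Eq:reversible}.

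For Eq.~\eqref{Eq:best}, take $\rho=\mathbb S_d^{\otimes j}\otimes\rho'$ with $j=\lfloor\log t/\log(1+2/d)\rfloor$. By continuity, a mixture $\rho'$ of $\mathbb S_d$ and $\pi$ makes $\norm{W_\rho}_1=t$. Discard $\rho'$, use Eq.~\eqref{Eq:reversible} if $j\ge1$, and let $d\to\infty$.\qed

For qutrits, the counterpart of the linear bound conjectured for coherence would be $R(\rho\to\mathbb S_3)\le\frac32(\norm{W_\rho}_1-1)$, normalized so that the Strange state saturates it. For assisted protocols this fails already on two qutrits. The linear expression equals $1/3$ for $\mathbb S_9$, whereas the rate is $\log(11/9)/\log(5/3)\approx0.393$.

\section{Relevance}

The condition $J\in\Cone$ consists of one matrix inequality and finitely many linear inequalities. By Theorems~\ref{Thm:channels} and \ref{Thm:processes}, the supremum of any linear figure of merit over assisted protocols is thus a semidefinite program whose size depends only on the inputs and outputs. This covers the fidelity of distillation to a pure state and the success probability in state or channel discrimination. In particular, optima computed for Wigner-positive measurements, as in Refs.~\cite{ZLZW,WL}, can be approached arbitrarily closely by assisted protocols.

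There is also a consequence for converse bounds. Suppose a lower semicontinuous function on states does not increase under stabilizer protocols, and is unchanged when a Wigner-positive state is appended. Letting $\epsilon\to0$ in Eq.~\eqref{Eq:main} shows that it is a monotone under all Wigner-positive channels. So a lower semicontinuous monotone which rules out more than the axiomatic theory does must be sensitive to bound magic.

Bound magic can make a large difference even when the output is a single bit. Call $2P-1$ the \emph{bias} of a guess which is correct with probability $P$.

\begin{proposition}\label{Prop:separation}
There is a constant $C$, depending only on $p$, such that for every $n$ some ensemble of two orthogonal $n$-qudit states has the following property. Given one copy, every stabilizer protocol identifies the state with bias at most $Cn\,p^{-n/2}$, whereas some assisted protocol achieves bias at least $1/(C\sqrt n)$.
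\end{proposition}

The proof, in Appendix~\ref{App:separation}, combines Theorem~\ref{Thm:channels} with a random construction of the kind used for locally restricted measurements in Ref.~\cite{AL}.

\section{Discussion and conclusion}

In odd prime dimension, the theory of Wigner-positive channels is the theory of stabilizer protocols in which all states of zero mana are free, up to arbitrarily small error. In that theory the logarithm of the $\ell_1$ norm is the exact conversion rate for the family $\mathbb S_d$, and no smaller function of the norm bounds the distillation of $\mathbb S_p$. These statements concern the phase-space norm. They do not decide the linear bound for coherence itself.

The construction is not efficient. The assisting state is consumed, and its size grows very quickly with the dimensions and the accuracy. We have therefore not determined the rates when only a fixed amount of bound magic is allowed per copy. We also do not know whether the noise in Eq.~\eqref{Eq:main} can be removed for every channel on the boundary of the Wigner-positive set. Finally, the proof uses a Wigner function which is covariant under all Clifford unitaries and multiplicative under tensor products, so it does not apply to the stabilizer theory of qubits.

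\appendix

\section{Proof of Proposition~\ref{Prop:reflections}}\label{App:reflections}

Write $s=\lan0|+\ran=d^{-1/2}$. From the definition of $A_u$,
\[
w_{|0\ran\lan0|}=\delta_{q,0},\quad
w_{|+\ran\lan+|}=\delta_{k,0},\quad
w_{|0\ran\lan+|}=s\,\zeta^{2k\cdot q}.
\]
Hence
\begin{align*}
XZ&=\id-2|0\ran\lan0|-2|+\ran\lan+|+4s\,|+\ran\lan0|,\\
N&=\id-2|0\ran\lan0|-2|+\ran\lan+|+4s^2A_0 .
\end{align*}
In the unnormalized Hilbert--Schmidt norm, $\norm{XZ-ZX}_2\le8s$ and $\norm{XZ-N}_2\le8s$.

Let $|g|\le L$. At most $L^2$ exchanges of adjacent letters turn $U_g$ into $X^iZ^j$ with $i,j\in\{0,1\}$. The function $\chi=w_X^iw_Z^j$ has modulus one, so $\big||w_{U_g}|-1\big|\le|w_{U_g}-\chi|$. By Eq.~\eqref{Eq:Parseval},
\[
\norm{R_g-\id}_2\le\norm{U_g-\Op\chi}_2\le8s(L^2+1)\le1 .
\]
As $R_g$ is Hermitian, $R_g\ge0$. Its symbol is non-negative by definition, so $R_g\in\Cone$.

Unitarity gives $\EE_u|w_{U_g}|^2=1$. Thus $\ntr R_g=\EE_u|w_{U_g}|<1$ unless $|w_{U_g}|$ is identically one. Suppose that it is. We can write
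\[
U_g=\id+\alpha|0\ran\lan0|+\beta|+\ran\lan+|+\gamma|0\ran\lan+|+\gamma'|+\ran\lan0|
\]
with real coefficients. Where $q\ne0$ and $k\ne0$, the symbol is $1+s\gamma\zeta^{2k\cdot q}+s\gamma'\zeta^{-2k\cdot q}$. Since $n\ge2$, the product $k\cdot q$ takes every value in $\mathbb F_p$ on these points. The three characters are distinct because $p$ is odd, so the mean squared modulus over the $p$ values is $1+s^2(\gamma^2+\gamma'^2)$. It follows that $\gamma=\gamma'=0$.

Then $U_g$ is Hermitian, and $U_g^2=\id$. The coefficient of $|0\ran\lan+|$ in this identity gives $\alpha\beta=0$, whence $U_g\in\{\id,X,Z\}$. On the plane spanned by $|0\ran$ and $|+\ran$, the operator $XZ$ is a rotation with trace $4/d-2$. This is not an algebraic integer, so the rotation has infinite order and $g\mapsto U_g$ is faithful. Therefore $|g|\le1$, which proves the first assertion.

The operator $A_0$ fixes this plane pointwise. On its orthogonal complement $N=\id+4s^2A_0>0$. On the plane, $|0\ran\lan0|+|+\ran\lan+|$ has eigenvalues $1\pm s$, so $N$ has the negative eigenvalues $-(1\pm2s-4s^2)$. Hence
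\[
|N|=\id+4s^2A_0+K,
\]
where $K$ is supported on the plane and has eigenvalues $\pm2s-8s^2$. Since $w_{A_0}\ge0$ and $\norm K_1=4s$, the symbol of $|N|$ is at least $1-4s>0$. Finally, $\ntr|N|=1+(4s^2-16s^2)/d=1-12/d^2$.\qed

\section{Proof of Proposition~\ref{Prop:forest}}\label{App:forest}

Call two nodes comparable if they lie on a common branch. A \emph{chain} is a set of pairwise comparable nodes, and is contained in a branch.

We define strings $G_v$ on a new system $Q'$ of qubits. Each node $v$ has a private qubit, on which $G_v$ acts as $\sigma_z$. Each incomparable pair $\{v,v'\}$ has one qubit if $P_v$ and $P_{v'}$ anticommute, and two if they commute. On these qubits one member of the pair acts as $\sigma_x$ and the other as $\sigma_z$. All remaining factors are identities. The $G_v$ then have the same commutation signs as the $P_v$, and distinct comparable nodes act on disjoint qubits.

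For a set $I$ of nodes, let $G_I$ and $P_I$ be the products in a fixed order. Because of the private qubits, the $G_I$ are orthogonal for the trace inner product. Their products and adjoints are determined by $G_v=G_v^\dagger$, $G_v^2=\id$ and the commutation signs. So $G_I\mapsto P_I$ extends to a unital $*$-homomorphism on their span. Composing it with the trace-preserving conditional expectation onto this span gives a unital completely positive map. Its adjoint sends $\Xi$ to the state
\[
\Omega=\frac1{\dim Q'}\sum_I\Tr_Q(\Xi P_I)\otimes G_I^\dagger .
\]
If $I$ is not a chain, then $G_I$ has a factor proportional to $\sigma_y$. Hence, for a string $G$ of $\id,\sigma_x,\sigma_z$,
\begin{equation}\label{Eq:moments}
\Omega_G=\begin{cases}\Tr_Q(\Xi P_I)&\text{if }G=G_I\text{ for a chain }I,\\0&\text{otherwise.}\end{cases}
\end{equation}

We now construct $\mu$, by gluing marginals along a tree as in Ref.~\cite{Vorobev}. Fix a phase-space point $u$ of $S$. On each branch the numbers $w_{\sigma(y|\gamma)}(u)$ form a non-negative measure. These measures have the same mass, and any two have the same marginal on the common initial segment of their branches. If the mass is zero, put $\mu(u,\cdot,\cdot)=0$. Otherwise draw the signs $y_v$ from the roots downwards, each according to its conditional distribution given the signs of its ancestors. Multiplying by the mass gives a measure on the signs of all nodes, with the prescribed marginal on every branch.

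Given these signs, draw $(a,b)$ uniformly subject to $G_v(a,b)=y_v$ for all $v$. The private qubits make these constraints independent. Call the resulting measure $\mu(u,a,b)$. Conditionally on $y$, the monomial $\prod_{v\in I}G_v(a,b)$ equals $\prod_{v\in I}y_v$, and every monomial not of this form has mean zero. The monomial belonging to $I$ contains no product $a_jb_j$ precisely when $I$ is a chain. In that case its integral is the symbol of $\Tr_Q(\Xi P_I)$ at $u$. Comparison with Eq.~\eqref{Eq:moments} proves Eq.~\eqref{Eq:model}.

Apply Proposition~\ref{Prop:qubits}. The observable $\hat G_v$ is measured by measuring its nontrivial factors and multiplying the results. Expanding the product in Eq.~\eqref{Eq:forest} gives $2^{|\gamma|}$ terms indexed by chains, each with coefficient $\pm2^{-|\gamma|}$ and error at most $\epsilon$.\qed

\section{Proof of Theorem~\ref{Thm:extensions}}\label{App:extensions}

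We first obtain Eq.~\eqref{Eq:extensions} with arbitrarily small error, for any Wigner-positive states $\rho^c$ with a common marginal $\rho_S$. Choose a basis $\{Y_\nu\}$ of the traceless Hermitian operators on $B$, scaled so that $\pi_B\pm Y_\nu\in\Cone$. Then
\[
\rho^c=\rho_S\otimes\pi_B+\sum_\nu H^c_\nu\otimes Y_\nu
\]
with Hermitian $H_\nu^c$. With $h=\max_{c,\nu}\norm{H^c_\nu}_1$ we have $h\id\pm H_\nu^c\in\Cone$.

Take $n$ copies $B_1,\dots,B_n$ of $B$, and define on $S'=SB_1\cdots B_n$
\[
\sigma_{i|c}=\frac1n\,\rho^c_{SB_i}\otimes\bigotimes_{j\ne i}\pi_{B_j}\in\Cone,\qquad 1\le i\le n .
\]
Their sum still depends slightly on $c$, and we correct this with one more outcome. Let $e_1,\dots,e_n$ be independent uniform signs, $\bar e$ their average, and $\beta_\nu=\bigotimes_j(\pi_{B_j}+e_jY_\nu)$, which is a Wigner-positive state. Expanding the product gives
\begin{align*}
\sum_{i=1}^n\sigma_{i|c}&=\rho_S\otimes\pi^{\otimes n}+\Delta_c,\\
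\Delta_c&=\sum_\nu\EE\big[\bar e\,H_\nu^c\otimes\beta_\nu\big].
\end{align*}
Put
\[
\Theta=h\sum_\nu\EE\big[|\bar e|\,\id_S\otimes\beta_\nu\big],\qquad
\sigma_{0|c}=\Theta-\Delta_c .
\]
Then $\sigma_{0|c}\in\Cone$, and $\sum_{i=0}^n\sigma_{i|c}$ is independent of $c$. As $\Tr\Delta_c=0$ and $\EE|\bar e|\le n^{-1/2}$,
\[
\Tr\sigma_{0|c}=\Tr\Theta\le h\,d_Sd_B^2/\sqrt n .
\]

Apply Proposition~\ref{Prop:steering} on $S'$ to the operators $\sigma_{i|c}/(1+\Tr\Theta)$, obtaining a state of $S'T'$. Let $T=B_1\cdots B_nT'$. The protocol $\mathcal P_c$ performs measurement $c$ on $T'$. On outcome $i\ge1$ it returns $B_i$, and on outcome $0$ it returns $B_1$. Its output is arbitrarily close to $\rho^c$ if we first choose $n$ large and then the error in Proposition~\ref{Prop:steering} small.

To remove the error we use the following fact \cite[Theorem~6.3]{Rockafellar}: a convex subset which is dense in a finite-dimensional convex set contains its relative interior. Consider the convex set of all $K$-tuples of Wigner-positive states of $SB$ with equal marginals on $S$. The tuples realized exactly as in Eq.~\eqref{Eq:extensions} form a subset, which we have just shown to be dense.

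This subset is convex. Given two realizations, pad their registers $T$ to the same size and use the state $\theta\,\omega\otimes|0\ran\lan0|+(1-\theta)\,\omega'\otimes|1\ran\lan1|$, letting each protocol begin by reading the extra qudit. A strictly Wigner-positive tuple lies in the relative interior, and is therefore realized exactly.\qed

\section{Proof of Theorem~\ref{Thm:processes}}\label{App:processes}

The Choi state of a realizable process is produced by a stabilizer protocol from the initial memory and maximally entangled states. It is therefore Wigner-positive. The realizable processes form a convex set, since a random choice can be stored in the memory. The strictly Wigner-positive processes lie in the relative interior of the Wigner-positive ones, and are dense among them, as one sees by mixing with the maximally mixed Choi state. By the fact quoted in Appendix~\ref{App:extensions}, it suffices to approximate every strictly Wigner-positive process.

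The case $k=1$ is Theorem~\ref{Thm:channels}. For $k>1$ let $J^c=D_cJD_c^\dagger$, where $D_c$ runs over the Weyl operators on $\hat A_k$. These states have the common marginal $J'\otimes\pi$ on $S=\hat A_1B_1\cdots B_{k-1}\hat A_k$. Theorem~\ref{Thm:extensions} gives a Wigner-positive state $\omega$ of $ST$ and protocols $\mathcal P_c$ from $T$ to $B_k$ which produce $J^c$.

The marginal of $\omega$ on $S$ is exactly $J'\otimes\pi$. Thus $\omega$ is the Choi state of a $(k-1)$-step process whose last output is $B_{k-1}\hat A_kT$. By induction it can be realized with arbitrarily small error. Keep $\hat A_kT$ in the memory. In step $k$, measure $A_k\hat A_k$ in the Bell basis and apply $\mathcal P_c$ on outcome $c$. The calculation in the proof of Theorem~\ref{Thm:channels} shows that this turns $\omega$ into the Choi state $J$. It cannot increase the trace distance, so it turns an approximation of $\omega$ into an approximation of $J$.\qed

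\section{Proof of Proposition~\ref{Prop:separation}}\label{App:separation}

Let $d=p^n$ and $O=VA_0V^\dagger$, with $V$ a Haar random unitary. For a Hermitian $H$ of unit trace, the function $V\mapsto\Tr(OH)$ has mean $1/d$ and is $2\norm H_2$-Lipschitz in the Hilbert--Schmidt metric. A $\kappa$-Lipschitz function on the unitary group deviates from its mean by at least $t$ with probability at most $2\exp[-(d-2)t^2/(24\kappa^2)]$ \cite[Theorem~5.17]{Meckes}.

Apply this to the $d^2$ operators $A_u$, which have $\norm{A_u}_2=\sqrt d$, and to the pure stabilizer states $\phi$, which number $p^n\prod_{j=1}^n(p^j+1)\le p^{3n^2}$ \cite{Gross}. A union bound gives a $V$ for which
\[
\max_u|w_O(u)|\le C_0\sqrt n,\qquad
\max_\phi|\Tr(O\phi)|\le\frac{C_0n}{\sqrt d},
\]
with $C_0\ge1$ depending only on $p$.

Take the ensemble whose states, weighted by their probabilities, are $(\id\pm O)/(2d)$. A measurement $\{E_+,E_-\}$ has bias $\ntr[(E_+-E_-)O]$. The effects of a stabilizer protocol are non-negative combinations of pure stabilizer states, since its Choi state is a stabilizer mixture \cite{HHG}. The coefficients in the two effects sum to $d$, so the bias is at most $C_0n/\sqrt d$.

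On the other hand, the effects $\frac12[\id\pm O/(C_0\sqrt n)]$ lie in $\Cone$. Recording the outcome in the computational basis gives a Wigner-positive channel with bias $1/(C_0\sqrt n)$. By Theorem~\ref{Thm:channels} an assisted protocol achieves at least half of this, and we take $C=2C_0$.\qed

\end{document}
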